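# Equivalence of the Kolmogorov and total variation distances for tempered stable distributions and their mixtures

Claude

*Autonomous unpublished manuscript*

**Abstract.** We prove that the total variation distance between two mixtures of at most $k$ tempered stable distributions (TSD) on the real line is at most $C(k)$ times their Kolmogorov distance. The constant, which we do not compute, is independent of all parameters and weights. Stable, variance-gamma and normal components are allowed. The same holds, with a constant depending also on the family, for every family in the Thorin class whose characteristic exponents are uniformly definable in the o-minimal structure $\mathbb R_{\rm an,exp}$. For two non-degenerate laws in such a family, we give an expression in the characteristic functions that is comparable to both distances. We also show that the first six cumulants, but not the first five, determine a law within the six-parameter tempered stable family. As examples, we find the exact orders of the stable and normal approximations.

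## 1. Introduction

The Kolmogorov distance $d_K$ can be bounded by Fourier inversion and estimated from a sample. The total variation distance $d_{TV}$ controls all events and is harder to reach. One always has $d_K\le d_{TV}$. A reverse inequality holds when the two densities are known to cross a bounded number of times, as for normal mixtures [8], or for a symmetric stable law and its dilations [9]. For normal laws, two-sided formulas for $d_{TV}$ are available [4]. More general transfers from weak distances to $d_{TV}$ lose a power or a logarithm, and their constants depend on moment and smoothness bounds, see [18]. Upper bounds for marginals of Lévy processes, mainly with a Gaussian component, are given in [14].

Tempered stable distributions (TSD) go back to Koponen [11]. They include the CGMY, bilateral-gamma and variance-gamma laws, and have stable and normal laws as limits. Küchler and Tappe [12] proved a Berry–Esseen bound for them and showed that six cumulants determine the parameters locally, see also [16]. Barman, Upadhye and Vellaisamy [2], building on [1], studied upper bounds for the distance from a TSD to another TSD and to its stable, normal and variance-gamma limits. Their work raises the question of how large these distances really are, uniformly in the parameters. The parameter space is not compact, the densities have in general no closed form, and they can be unbounded.

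Here we answer this question up to absolute constants. Our main result, Theorem 4.1, gives
$$d_K(P,Q)\le d_{TV}(P,Q)\le C(k)\,d_K(P,Q)$$
for all mixtures $P,Q$ of at most $k$ TSD. We know of no earlier inequality of this kind even for two TSD. The theorem holds for every *tame* family in the Thorin class, as defined in Section 2.3, and it fails on the whole Thorin class. It implies that such mixtures can be estimated in total variation at the rate $n^{-1/2}$, uniformly in the parameters.

For two non-degenerate laws in a tame family, Theorem 4.4 expresses the common order of the two distances through the characteristic functions. Theorem 4.6 shows that six cumulants determine a six-parameter TSD globally. Under a decay condition on one characteristic function, they also control both distances linearly. These results correct two bounds stated in [2], see Remark 4.7 and Example 4.8.

The proof of Theorem 4.1 does not count crossings of densities. We use o-minimality to bound the oscillation of characteristic functions, and we group the components, at each frequency, into clusters that cannot cancel each other. The passage from bounded valence to local norm comparisons is a known idea, see [19]. The sign-change argument for cumulants comes from the theory of Chebyshev systems [10], and was used for normal mixtures in [8].

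Section 2 collects the preliminaries. Section 3 proves the estimates at a single frequency scale. Section 4 contains the main theorems and the examples.

## 2. Preliminary results

The letters $C,c$ denote positive constants that may change from line to line. We write $a\asymp b$ if $cb\le a\le Cb$.

### 2.1. Tempered stable distributions and the Thorin class

We write the characteristic function (cf) of an infinitely divisible law as $\phi=e^{-\psi}$, and call $\psi$ its exponent. The law $\mathrm{TSD}(m_1,\alpha_1,\lambda_1,m_2,\alpha_2,\lambda_2)$, with $m_i,\lambda_i>0$ and $\alpha_i\in[0,1)$, has exponent $\psi(z)=\int(1-e^{izu})\nu(du)$, where
$$\nu(du)=\Big(\frac{m_1e^{-\lambda_1u}}{u^{1+\alpha_1}}\mathbf 1_{u>0}+\frac{m_2e^{-\lambda_2|u|}}{|u|^{1+\alpha_2}}\mathbf 1_{u<0}\Big)du. \tag{2.1}$$
Its cumulants are $\kappa_j=\int u^j\nu(du)$.

Let $\mathcal T_0$ be the larger family of all infinitely divisible laws with Lévy measure (2.1), where now $m_i,\lambda_i\ge0$, $\alpha_i\in[0,2)$ and $\alpha_i+\lambda_i>0$, with any shift and any Gaussian component. It contains all TSD and all stable and normal laws.

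An infinitely divisible law is in the *Thorin class* if it has a Lévy density whose product with $|u|$ is a completely monotone function of $|u|$ on each half-line. This class contains $\mathcal T_0$. Its exponents have the form (see [3, Chapter 7])
$$\psi(z)=-i\beta z+\frac{\sigma^2z^2}{2}+\int_{\mathbb R\setminus\{0\}}\Big[\log\Big(1-\frac{iz}{s}\Big)+\frac{izs}{1+s^2}\Big]U(ds), \tag{2.2}$$
where $\beta\in\mathbb R$ and $U$ is a positive measure with $\int\log(1+s^{-2})U(ds)<\infty$. Formula (2.2) extends $\psi$ holomorphically from $(0,\infty)$ to $\mathbb H=\{\operatorname{Re}z>0\}$. For $z>0$, define the local decay rate and the local centre by
$$\rho(z)=z\operatorname{Re}\psi'(z)=\sigma^2z^2+\int\frac{z^2}{z^2+s^2}U(ds),\qquad \xi(z)=-\operatorname{Im}\psi'(z).$$
Since $\rho\ge0$, the function $|\phi|$ is non-increasing on $(0,\infty)$.

**Lemma 2.1.** *For a Thorin law and $Z>0$, put $\tilde\psi(z)=\psi(z)+i\xi(Z)z$. Then, for $z>0$:*

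*(i) $\rho(z)\le\max(1,z^2/Z^2)\rho(Z)$ and $|\phi(z)|\le|\phi(Z)|(z/Z)^{-\rho(Z)}$;*

*(ii) $z|\tilde\psi'(z)|\le2\max(1,z^2/Z^2)\rho(Z)$;*

*(iii) $|\operatorname{Im}\tilde\psi(z)|\le C\rho(Z)$ if $z\le2Z$, with $C$ absolute.*

*Proof.* The function $\rho$ is non-decreasing and $\rho(z)/z^2$ is non-increasing. Also, $\log|\phi|$ has slope $-\rho$ as a function of $\log z$, so it is concave in $\log z$. This gives (i).

For (ii), use (i) for the real part, and note that
$$z|\operatorname{Im}\tilde\psi'(z)|\le\int\frac{z|s|}{z^2+s^2}\,\frac{|z^2-Z^2|}{Z^2+s^2}U(ds)\le\frac{|z^2-Z^2|}{2Z^2}\rho(Z).$$
Finally,
$$\operatorname{Im}\tilde\psi(z)=\int\Big[\frac{zs}{Z^2+s^2}-\arctan\frac zs\Big]U(ds).$$
For $z\le2Z$ the integrand is bounded, and it is $O(Z^3/|s|^3)$ when $|s|\ge Z$. Hence it is $O(Z^2/(Z^2+s^2))$, which gives (iii). ∎

A non-degenerate Thorin law has $\rho>0$, so its cf tends to zero at infinity.

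### 2.2. Distances and Fourier estimates

For a finite signed measure $\mu$, let $\|\mu\|_{TV}$ be its total variation norm, and let $\|\mu\|_K=\sup_x|\mu((-\infty,x])|$. Then $d_{TV}(P,Q)=\frac12\|P-Q\|_{TV}$ and $d_K(P,Q)=\|P-Q\|_K$. If $G\in C^1(\mathbb R)$ vanishes at infinity, integration by parts gives
$$\Big|\int G\,d\mu\Big|\le\|\mu\|_K\int|G'|. \tag{2.3}$$

If $v(z)=\int e^{izx}\mu(dx)$ for a finite complex measure $\mu$, put $\|v\|_*=\|\mu\|_{TV}$. This norm is unchanged by dilations and by multiplication with $e^{i\xi z}$, $\xi\in\mathbb R$. The Cauchy–Schwarz inequality and Plancherel's theorem give
$$\|v\|_*\le C\sup(|v|+R|v'|)\quad\text{for }v\in C^1\text{ supported in }[-4R,4R]. \tag{2.4}$$
Fix an even smooth function $\chi:\mathbb R\to[0,1]$ that equals $1$ on $[-1,1]$ and vanishes outside $[-2,2]$. Put $\chi_R(z)=\chi(z/R)$.

The next lemma is a classical criterion of Pólya type, see [13].

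**Lemma 2.2.** *Let $v$ be smooth, with compact support in $\mathbb R\setminus\{0\}$ and $v(-z)=\overline{v(z)}$. Then*
$$\|v\|_*\le C\int_0^\infty\Big(z|v''(z)|+\frac{|\operatorname{Im}v(z)|}{z}\Big)dz.$$

*Proof.* We have $\operatorname{Re}v(z)=\int_0^\infty(1-|z|/t)_+\,t\operatorname{Re}v''(t)\,dt$, and $(1-|z|/t)_+$ is a cf. This bounds $\|\operatorname{Re}v\|_*$.

Write $y=\operatorname{Im}v$ as the sum of $(\chi_R-\chi_{R/2})y$ over $R\in2^{\mathbb Z}$. By (2.4) and the Sobolev inequality on an interval, each term has norm at most
$$C\sup_{[R/2,2R]}(|y|+R|y'|)\le C\int_{R/2}^{2R}\Big(\frac{|y|}{z}+z|y''|\Big)dz.$$
Summing over $R$ completes the proof. ∎

**Lemma 2.3.** *Let $X,Y$ have non-degenerate Thorin laws, and let $T>0$. Then*
$$d_K(X,Y)\le\sup_x\Big|\int_0^T\operatorname{Im}\big(e^{-ixz}(\phi_X-\phi_Y)(z)\big)\frac{dz}z\Big|+C\big(|\phi_X(T)|+|\phi_Y(T)|\big),$$
*where $C$ is absolute and the integral is improper at $0$.*

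*Proof.* Let $F$ be either distribution function, and let $F^T$ be its convolution with the Schwartz kernel whose Fourier transform is $\chi_T$. We claim that $|F-F^T|\le C|\phi(T)|$.

If $\rho(T)\ge\frac12$, Fourier inversion and Lemma 2.1(i) give $|F-F^T|\le\int_T^\infty|\phi|\,dz/z\le2|\phi(T)|$. If $\rho(T)<\frac12$, Esseen's concentration inequality [17, Lemma 1.16] and Lemma 2.1(i) give
$$|F-F^T|\le C\sup_x\big(F(x+1/T)-F(x)\big)\le\frac CT\int_0^T|\phi|\,dz\le C|\phi(T)|.$$
Now apply the inversion formula to $F_X^T-F_Y^T$. The frequencies in $[T,2T]$ contribute at most $|\phi_X(T)|+|\phi_Y(T)|$. ∎

### 2.3. Tame families

A set is *definable* (in $\mathbb R_{\rm an,exp}$) if it is given by a first-order formula that uses real constants, $+$, $\times$, $<$, the real exponential, and restrictions of analytic functions to compact boxes. A function is definable if its graph is. We identify $\mathbb C$ with $\mathbb R^2$. Definability is preserved by composition, differentiation and taking suprema. The complex exponential is definable on each strip $|\operatorname{Im}z|\le L$, but not on $\mathbb C$.

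The structure $\mathbb R_{\rm an,exp}$ is o-minimal [6]. We use this only through the following consequence [5, Chapter 3].

**Uniform finiteness.** *If $S\subset\mathbb R^{N}\times\mathbb R^{d}$ is definable, then the number of connected components of $\{x:(\theta,x)\in S\}$ is bounded independently of $\theta$.*

Let $\mathcal V_p(\Omega)$ be the set of holomorphic functions on a domain $\Omega$ that are constant or take each value at most $p$ times. For a definable family of functions, uniform finiteness gives one $p$ with two properties:

- its members that are holomorphic on $\Omega$ lie in $\mathcal V_p(\Omega)$;
- its real-valued members that are analytic on an interval change sign at most $p$ times.

Here the domains are part of the definable data. Multiplicities may be counted in the first property, since a multiple solution of $u=w$ splits into simple ones when $w$ is perturbed.

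**Definition 2.4.** A family $\mathcal T$ of Thorin laws is *tame* if there is a definable function $\Psi:\mathbb R^N\times\mathbb H\to\mathbb C$ such that the exponent of each law in $\mathcal T$ equals $\Psi(\theta,\cdot)$ for some $\theta$.

**Proposition 2.5.** *The family $\mathcal T_0$ is tame. For fixed $r$, the convolutions of at most $r$ laws from a tame family form a tame family.*

*Proof.* Up to a term $i\beta z$, the positive jumps in (2.1) contribute to $\psi$ a real multiple of
$$(\lambda-iz)^\alpha-\lambda^\alpha,\qquad \log(1-iz/\lambda),\qquad\text{or}\qquad(\lambda-iz)\log(\lambda-iz)-\lambda\log\lambda,$$
according as $\alpha\notin\{0,1\}$, $\alpha=0$ or $\alpha=1$. These functions are definable in $(\alpha,\lambda,z)$, because $|\alpha\arg(\lambda-iz)|\le2\pi$. The negative jumps are treated in the same way, and the real coefficients are taken as further parameters. For convolutions, the exponents add. ∎

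## 3. Local estimates for tame families

### 3.1. Functions of bounded valence

Throughout, $I=[\frac18,\frac14]$. We use Cartwright's theorem [7, Theorem 2.3]: if $u(\zeta)=\sum a_n\zeta^n$ belongs to $\mathcal V_p$ of the unit disc, then
$$|u(\zeta)|\le C(p)\max_{n\le p}|a_n|\,(1-|\zeta|)^{-2p}. \tag{3.1}$$

**Lemma 3.1.** *Let $\Omega\subset\mathbb H$ be a simply connected domain containing $I$, let $E\subset\Omega$ be compact, and let $0<\gamma\le\frac18$. There is $C=C(p,\Omega,E,\gamma)$ such that the following hold for every $u\in\mathcal V_p(\Omega)$ and every interval $J\subset I$ of length at least $\gamma$.*

*(i) There is $\eta\in C^1(\mathbb R)$, supported in $J$, with $|\eta|+|\eta'|\le1$ and*
$$\sup_E(|u|+|u'|)\le C\Big|\int\eta u\Big|\le C\sup_J|u|.$$

*(ii) On some subinterval of $J$ of length at least $1/C$, we have $|u|\ge C^{-1}\sup_I(|u|+|u'|)$.*

*(iii) If $\Omega=\mathbb H$, then $|u(z)|+z|u'(z)|\le Cz^{2p}\sup_I|u|$ for $z\ge1$.*

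*Proof.* Every such $J$ contains one of finitely many fixed intervals, so we may fix $J$. Map $\Omega$ conformally onto the disc, and normalize $u\ne0$ by $\max_{n\le p}|a_n|=1$. By (3.1) and Montel's theorem, the normalized functions have compact closure for locally uniform convergence. This closure does not contain $0$. The seminorm $\sup_\eta|\int\eta u|$ is continuous, and it vanishes only at $u=0$ by the identity theorem. It is therefore bounded below on the closure, which proves (i).

By (i) with $E=I$, we have $\sup_I(|u|+|u'|)\le C\sup_J|u|$. So (ii) holds near a maximum point of $|u|$ on $J$.

For (iii), use (3.1) with $\zeta=(z-1)/(z+1)$, and Cauchy's estimate on the disc with centre $z$ and radius $z/2$. ∎

### 3.2. Clusters of components

Fix a tame family $\mathcal T$ and an integer $k$. By adding a parameter, we may assume that $\mathcal T$ is closed under dilations. Constants may now depend on $\mathcal T$ and $k$. Let $\mu_1,\dots,\mu_k\in\mathcal T$ have cfs $\phi_j=e^{-\psi_j}$, let $w_1,\dots,w_k\in\mathbb R$, and put
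$$\mu=\sum_jw_j\mu_j,\qquad g=\sum_jw_j\phi_j,\qquad\varepsilon=\|\mu\|_K.$$
For each $R>0$, define a pseudometric on $\{1,\dots,k\}$ by
$$\delta_{ij}(R)=\sup_{z\in I}R\,|\psi_i'(Rz)-\psi_j'(Rz)|.$$
For a non-empty set $B$ of indices, let $\phi_B,\psi_B,\rho_B,\xi_B$ be the functions attached to the smallest index in $B$. Put
$$g_B=\sum_{j\in B}w_j\phi_j,\qquad u_B=g_B/\phi_B,\qquad s_B(R)=\sup_{z\in I}|u_B(Rz)|.$$
From now on, $\Omega=\{\frac1{16}<\operatorname{Re}z<8,\ |\operatorname{Im}z|<1\}$.

**Lemma 3.2.** *For each $L\ge1$ there are $q=q(L)$ and $A=A(L)\ge1$ with the following property. If $\delta_{ij}(R)\le L$ for all $i,j\in B$, then $u_B(R\,\cdot)\in\mathcal V_q(\Omega)$, and for $R/8\le z\le4R$ and $j\in B$,*
$$|u_B(z)|+R|u_B'(z)|\le A\,s_B(R),\qquad R|\psi_j'(z)-\psi_B'(z)|\le A. \tag{3.2}$$
*In particular, $s_B(2R)\le A\,s_B(R)$.*

*Proof.* By dilation, take $R=1$. The functions $\psi_B'-\psi_j'$ lie in $\mathcal V_p(\mathbb H)$, with $p$ depending only on $\mathcal T$. By Lemma 3.1(i), they are bounded by $CL$ on $\overline\Omega$. Hence
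$$h_j(z)=(\psi_B-\psi_j)(z)-(\psi_B-\psi_j)(1)$$
is bounded by $CL$ on $\Omega$. Now $u_B=\sum_{j\in B}w_j'e^{h_j}$ for some complex numbers $w'_j$. The exponential is used only on a fixed strip, so $u_B|_\Omega$ belongs to a definable family that depends only on $\mathcal T,k,L$. This gives $q$, and Lemma 3.1(i) gives (3.2). ∎

### 3.3. Separation of clusters

The next lemma shows that well-separated clusters cannot cancel each other.

**Lemma 3.3.** *For each $L\ge1$ there are $L^*=L^*(L)$ and $C(L)$ with the following property. Suppose that $\{1,\dots,k\}$ is partitioned into blocks, with $\delta_{ij}(R)\le L$ within blocks and $\delta_{ij}(R)>L^*$ between blocks. Then every block $B$ satisfies*
$$|\phi_B(R/4)|\,s_B(R)\le C(L)\,\varepsilon. \tag{3.3}$$

*Proof.* Take $R=1$, and write $s_B=s_B(1)$ and $e_B(z)=s_B|\phi_B(z)|$. These functions belong to a fixed definable family. By uniform finiteness, there are a block $B$ and a subinterval of $I$, of length bounded below, on which $e_B=\max_{B'}e_{B'}$.

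Apply Lemma 3.1(ii) in turn to the functions $v_{B'}=\psi_{B'}'-\psi_B'$, $B'\ne B$. We obtain a smaller interval $J=[x_0,x_2]$, of length at least $\gamma=\gamma(\mathcal T,k)$, on which
$$e_{B'}\le e_B,\qquad|v_{B'}|\ge cL^*,\qquad|v_{B'}'|\le C|v_{B'}|.$$
Let $x_1$ be the midpoint of $J$. By Lemmas 3.2 and 3.1(i), there is $\eta$ supported in $[x_0,x_1]$ with $|\eta|+|\eta'|\le1$ and $|\int\eta u_B|\ge c(L)s_B$.

We have $g/\phi_B=u_B+\sum_{B'\ne B}u_{B'}\phi_{B'}/\phi_B$ and $(\phi_{B'}/\phi_B)'=-v_{B'}\phi_{B'}/\phi_B$. Integration by parts and (3.2) give
$$\Big|\int\eta u_{B'}\frac{\phi_{B'}}{\phi_B}\Big|=\Big|\int\Big(\frac{\eta u_{B'}}{v_{B'}}\Big)'\frac{\phi_{B'}}{\phi_B}\Big|\le\frac{C(L)}{L^*}\sup_J\frac{e_{B'}}{|\phi_B|}\le\frac{C(L)}{L^*}s_B.$$
None of the constants depends on $L^*$. Choosing $L^*$ large, we get
$$s_B\le C(L)\Big|\int\frac{g\eta}{\phi_B}\Big|. \tag{3.4}$$

Put $\xi=\xi_B(x_1)$ and $\zeta(z)=\eta(z)e^{\psi_B(z)+i\xi z}$. The integral in (3.4) equals $\int G(x-\xi)\mu(dx)$, where $G(x)=\int e^{ixz}\zeta(z)dz$. By (2.3), (2.4) applied to $z\zeta(z)$, and Lemma 2.1(ii), its modulus is at most
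$$C\varepsilon\sup(|\zeta|+|\zeta'|)\le C\varepsilon\,\frac{1+\rho_B(x_1)}{|\phi_B(x_1)|}\le\frac{C\varepsilon}{|\phi_B(x_2)|}.$$
The last step uses Lemma 2.1(i) and $x_2/x_1\ge1+2\gamma$. Thus $e_B(x_2)\le C(L)\varepsilon$. For every block $B'$, including $B$, we have $e_{B'}(1/4)\le e_{B'}(x_2)\le e_B(x_2)$. ∎

## 4. Two-sided bounds for tempered stable approximation

We now prove the main result.

**Theorem 4.1.** *Let $\mathcal T$ be a tame family of Thorin laws, and let $k\ge1$. There is a constant $C(\mathcal T,k)$ such that*
$$\Big\|\sum_{j=1}^kw_j\mu_j\Big\|_{TV}\le C(\mathcal T,k)\,\Big\|\sum_{j=1}^kw_j\mu_j\Big\|_K$$
*for all $\mu_1,\dots,\mu_k\in\mathcal T$ and all real $w_1,\dots,w_k$. In particular, $d_{TV}(P,Q)\le C(\mathcal T,2k)\,d_K(P,Q)$ for all mixtures $P,Q$ of at most $k$ laws from $\mathcal T$. For $\mathcal T=\mathcal T_0$, the constant depends only on $k$.*

*Proof.* We keep the notation of Section 3.2.

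*Step 1: dividing the frequency axis.* Put $L_0=1$, and define recursively
$$K_\ell=\log_2\big(2A(L_\ell)\big),\qquad L_{\ell+1}=\max\{L^*(L_\ell),\,2L_\ell,\,512K_\ell+1\}.$$
For each $R>0$, choose the least $\ell\le k^2$ such that no $\delta_{ij}(R)$ lies in $(L_\ell,L_{\ell+1}]$. It exists by the pigeonhole principle. Since $L_{\ell+1}\ge2L_\ell$, the relation $\delta_{ij}(R)\le L_\ell$ is an equivalence relation. Its classes are blocks to which (3.2) and (3.3) apply. Call a block *slow* if $\rho_B(R/4)\le K_\ell$, and *fast* otherwise.

The level $\ell$, the partition and the types of the blocks are determined by finitely many definable conditions on $R$. By uniform finiteness, after removing a bounded number of points from $(0,\infty)$, these data are constant on each remaining interval. Let $[a,b]$ be a compact subinterval of one of these intervals. In Steps 2–4 we prove
$$\|(\chi_b-\chi_a)g_B\|_*\le C\varepsilon\quad\text{for every block }B. \tag{4.1}$$
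Write $K=K_\ell$ and $A=A(L_\ell)$. Both are bounded in terms of $\mathcal T$ and $k$.

*Step 2: fast blocks.* For those $n\ge0$ with $R_n=2^na\le b$, put $t_n=|\phi_B(R_n/4)|s_B(R_n)$. Lemmas 2.1(i) and 3.2 give $t_{n+1}\le2^{-K}At_n=t_n/2$. So $t_n\le C2^{-n}\varepsilon$ by (3.3).

Let $\xi=\xi_B(R_n/4)$. By Lemma 2.1 and (3.2), on $[R_n,4R_n]$ we have
$$|g_B|+R_n\big|(e^{-i\xi z}g_B)'\big|\le C\big(1+\rho_B(R_n/4)\big)4^{-\rho_B(R_n/4)}t_n\le C2^{-n}\varepsilon.$$
The function $\chi_b-\chi_a$ is the sum of the functions $\chi_{\min(2R_n,b)}-\chi_{R_n}$, which are supported in $R_n\le|z|\le4R_n$. Applying (2.4) to each term proves (4.1). We also obtain
$$\int_a^{2b}|g_B(z)|\frac{dz}z\le C\varepsilon. \tag{4.2}$$

*Step 3: variation of slow blocks.* For a slow block, $\rho_B(b)\le16K$. Put $\bar\xi_B=\xi_B(b)$ and $\tilde g_B(z)=e^{-i\bar\xi_Bz}g_B(z)$. Lemma 2.1(ii), together with (3.2) and (3.3) at $R=\min(z,b)$, gives
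$$|\tilde g_B(z)|+z|\tilde g_B'(z)|\le C\varepsilon,\qquad a\le z\le2b. \tag{4.3}$$

For $j\in B$, (3.2) at $z=R=b$ gives $\rho_j(b)\le16K+A$ and $b|\xi_j(b)-\bar\xi_B|\le A$. By Lemma 2.1(iii),
$$|\operatorname{Im}\psi_j(z)+\bar\xi_Bz|\le C,\qquad0<z\le2b.$$
Hence the restriction of $\tilde g_B$ to $[a,2b]$ belongs to a fixed definable family. So the real and imaginary parts of $\tilde g_B$, $\tilde g_B'$ and $(z\tilde g_B')'$ change sign a bounded number of times there. The variations of $\tilde g_B$ and $z\tilde g_B'$ are then bounded by constant multiples of their suprema, and (4.3) yields
$$\int_a^{2b}\big(|\tilde g_B'|+z|\tilde g_B''|\big)dz\le C\varepsilon. \tag{4.4}$$

*Step 4: the imaginary part of slow blocks.* Let $a\le a'<b'\le b$. The function $G(x)=\int_0^\infty\sin(xz)\chi(z)\,dz/z$ has a Schwartz derivative. By (2.3), for every real $\xi$,
$$\Big|\int_0^\infty\operatorname{Im}(e^{-i\xi z}g)\,(\chi_{b'}-\chi_{a'})\frac{dz}z\Big|=\Big|\int\big[G(b'(x-\xi))-G(a'(x-\xi))\big]\mu(dx)\Big|\le C\varepsilon.$$
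The cutoff differs from $\mathbf 1_{[a',b']}$ only on $[a',2a']\cup[b',2b']$. There $|g|\le C\varepsilon$, by Steps 2 and 3. Therefore
$$\Big|\int_{a'}^{b'}\operatorname{Im}(e^{-i\xi z}g)\frac{dz}z\Big|\le C\varepsilon. \tag{4.5}$$

Take $\xi=\bar\xi_B$ for a slow block $B$. We bound the contributions of the other blocks to (4.5). Fast blocks contribute $O(\varepsilon)$ by (4.2). If $B'$ is another slow block, Lemma 2.1(ii) gives
$$L_{\ell+1}<\sup_{z\in I}a|\psi_B'(az)-\psi_{B'}'(az)|\le512K+a|\bar\xi_B-\bar\xi_{B'}|.$$
Thus $a|\bar\xi_B-\bar\xi_{B'}|\ge1$. Integration by parts and (4.3) now give
$$\Big|\int_{a'}^{b'}e^{i(\bar\xi_{B'}-\bar\xi_B)z}\,\tilde g_{B'}(z)\frac{dz}z\Big|\le\frac{C\varepsilon}{a|\bar\xi_B-\bar\xi_{B'}|}\le C\varepsilon.$$
It follows that $|\int_{a'}^{b'}\operatorname{Im}\tilde g_B\,dz/z|\le C\varepsilon$. Sum this over the boundedly many intervals on which $\operatorname{Im}\tilde g_B$ has constant sign, and use (4.3) on $[b,2b]$. We get
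$$\int_a^{2b}|\operatorname{Im}\tilde g_B|\frac{dz}z\le C\varepsilon. \tag{4.6}$$

Apply Lemma 2.2 to $(\chi_b-\chi_a)\tilde g_B$. The terms containing derivatives of the cutoff are supported in $[a,2a]\cup[b,2b]$ and contribute $O(\varepsilon)$ by (4.3). The other terms are bounded by (4.4) and (4.6). This proves (4.1).

*Step 5: conclusion.* The map $R\mapsto\chi_Rg$ is continuous for $\|\cdot\|_*$. Summing (4.1) over the blocks and over the intervals of Step 1, we obtain $\|(\chi_b-\chi_a)g\|_*\le C\varepsilon$ for all $0<a<b$.

As $a\to0$, continuity of translations in $L^1$ gives $\|\chi_ag\|_*\to|\mu(\mathbb R)|\,\|\chi\|_*\le C\varepsilon$. As $b\to\infty$, the measure with transform $\chi_bg$ converges weakly to $\mu$. Lower semicontinuity of the norm gives $\|\mu\|_{TV}\le C\varepsilon$. ∎

The standard minimum distance argument (compare [20]) gives a statistical consequence.

**Corollary 4.2.** *Let $\mathcal M$ be the set of mixtures of at most $k$ laws from a tame family $\mathcal T$. Let $P_n$ be the empirical law of $n$ independent observations from an arbitrary law $P$. Choose $\hat P\in\mathcal M$ with $d_K(\hat P,P_n)\le\inf_{Q\in\mathcal M}d_K(Q,P_n)+1/n$. For $0<\delta<1$, with probability at least $1-\delta$,*
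$$d_{TV}(\hat P,P)\le C\Big(\inf_{Q\in\mathcal M}d_{TV}(Q,P)+\sqrt{\frac{\log(2/\delta)}n}\Big),$$
*where $C$ depends only on $\mathcal T$ and $k$.*

*Proof.* For $Q\in\mathcal M$, the triangle inequality gives $d_K(\hat P,Q)\le2d_{TV}(Q,P)+2d_K(P,P_n)+1/n$. Apply Theorem 4.1 and the inequality $\mathbb P(d_K(P,P_n)>t)\le2e^{-2nt^2}$ of [15]. ∎

Without tameness, a small Kolmogorov distance gives no control of total variation.

**Proposition 4.3.** *For every $n\ge2$ there are $X$ and $Y$, each a sum of $n$ independent gamma variables, with $d_K(X,Y)\le1/n$ and $d_{TV}(X,Y)\ge1-1/n$.*

*Proof.* Let $V(r,w)$ be gamma distributed with shape $wT^{-r}$ and scale $\exp(T^r)$. The distribution function of a gamma law with shape $s$ and scale $1$ lies between $e^{-x}x^s/\Gamma(1+s)$ and $x^s/\Gamma(1+s)$. Hence, for fixed $h,t>0$, as $T\to\infty$,
$$\mathbb P\big(V(r,w)\le h\exp(T^t)\big)\to e^{-w}\quad\text{if }t<r.$$
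If $t>r$, the limit is $1$ by Markov's inequality.

Put $w_j=\log(1+1/j)$. With independent summands, let $X=\sum_{j\le n}V(2j,w_j)$ and $Y=\sum_{j\le n}V(2j+1,w_j)$. Each sum lies between its largest term and $n$ times that term. So, for non-integer $t>0$,
$$\mathbb P(X\le\exp T^t)\to\frac{1+\#\{j\le n:2j<t\}}{n+1},\qquad\mathbb P(Y\le\exp T^t)\to\frac{1+\#\{j\le n:2j+1<t\}}{n+1}.$$
Cut the line at the points $\exp T^t$, for $t=\frac12,\frac32,\dots,2n+\frac32$. In the limit, each law gives mass $1/(n+1)$ to the first cell and to $n$ further cells, and these further cells alternate between the two laws. Thus $\limsup d_K\le1/(n+1)$ and $\liminf d_{TV}\ge n/(n+1)$. Take $T$ large. ∎

We next determine the distance between two laws. Put
$$D=\psi_X-\psi_Y,\qquad z_1=\inf\{z>0:|D(z)|=1\}\in(0,\infty],\qquad f_\xi(z)=e^{-i\xi z}\big(\phi_X(z)-\phi_Y(z)\big).$$
For $|D|\le1$ we have $(3-e)|D|\le|e^{\pm D}-1|\le(e-1)|D|$. Hence
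$$|f_\xi|\asymp|D\phi_X|\asymp|D\phi_Y|\qquad\text{for }0<z\le z_1. \tag{4.7}$$

**Theorem 4.4.** *Let $X,Y$ have non-degenerate laws in a tame family $\mathcal T$. Then*
$$d_K(X,Y)\asymp d_{TV}(X,Y)\asymp\Delta:=\inf_{\xi\in\mathbb R}\int_0^{z_1}\Big(|f_\xi'(z)|+\frac{|\operatorname{Im}f_\xi(z)|}z\Big)dz.$$
*If $X$ and $Y$ are symmetric about $0$, these quantities are also comparable to $\sup_z|\phi_X(z)-\phi_Y(z)|$. The constants depend only on $\mathcal T$, and so are absolute for $\mathcal T_0$.*

*Proof.* By Theorem 4.1, it suffices to show that $d_K\le C\Delta$ and $\Delta\le Cd_{TV}$.

For the first inequality, write
$$\operatorname{Im}f_x=\cos((x-\xi)z)\operatorname{Im}f_\xi-\sin((x-\xi)z)\operatorname{Re}f_\xi.$$
We have $f_\xi(0)=0$ and $|\int_s^t\sin(yz)\,dz/z|\le4$ for all $0\le s<t$ and real $y$. Integrating the second term by parts, we get
$$\Big|\int_0^T\operatorname{Im}f_x\frac{dz}z\Big|\le\int_0^T\Big(4|f_\xi'|+\frac{|\operatorname{Im}f_\xi|}z\Big)dz.$$
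If $z_1<\infty$, apply Lemma 2.3 with $T=z_1$. By (4.7), its last term is at most $C|f_\xi(z_1)|\le C\int_0^{z_1}|f_\xi'|$. If $z_1=\infty$, let $T\to\infty$.

For the second inequality, choose $p=p(\mathcal T)$ with $D\in\mathcal V_p(\mathbb H)$. Put $K=2p+3$, $z_2=\inf\{z:\rho_X(z)=K\}$ and $Z=\min(z_1,z_2)$.

Suppose first that $Z<\infty$, and take $\xi=\xi_X(Z)$. On $(0,Z]$, both $\operatorname{Im}\psi_X+\xi z$ and $\operatorname{Im}\psi_Y+\xi z$ are bounded by $CK+1$, by Lemma 2.1(iii). So the restriction of $f_\xi$ to $(0,Z]$ belongs to a fixed definable family. Moreover,
$$\sup|f_\xi|\le2d_{TV},\qquad\Big|\int_s^t\operatorname{Im}f_\xi\frac{dz}z\Big|\le8d_{TV}\quad(0<s<t).$$
By uniform finiteness, $(0,Z]$ contributes at most $Cd_{TV}$ to the integral defining $\Delta$.

If $Z<z_1$, then $\rho_X(Z)=K$. Put $h=\sup_{z\in I}|D(Zz)|$. By (4.7), $h|\phi_X(Z)|\le Cd_{TV}$. Write $f_\xi=e^{-\psi_X-i\xi z}(1-e^D)$. Lemmas 2.1 and 3.1(iii) give, for $Z<z<z_1$,
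$$|f_\xi(z)|+z|f_\xi'(z)|\le Ch|\phi_X(Z)|(z/Z)^{2p+2-K}\le Cd_{TV}\,Z/z.$$
So this range also contributes at most $Cd_{TV}$.

If $z_1=z_2=\infty$, the estimate on $(0,Z]$ holds for every finite $Z$. By Lemma 2.1(ii), $|\xi_X(z)-\xi_X(Z)|\le2K/z$ for $z\le Z$. Hence $\xi_X(Z)$ converges as $Z\to\infty$, and Fatou's lemma gives $\Delta\le Cd_{TV}$.

In the symmetric case, $f_0$ is real and belongs to a fixed definable family on all of $(0,\infty)$. Thus $\Delta\le\int_0^\infty|f_0'|\le C\sup|f_0|\le Cd_{TV}$. ∎

The following form is convenient in applications.

**Corollary 4.5.** *Let $X,Y$ have non-degenerate laws in $\mathcal T_0$. With absolute constants:*

*(i) $d_K(X,Y)\ge c\,|\phi_Y(z)|\min(1,|D(z)|)$ for every $z>0$;*

*(ii) if $M>0$ and $|D(z)|\le Mz(1+z)^5$ for all $z>0$, then*
$$d_{TV}(X,Y)\le CM\int_0^\infty(1+z)^5|\phi_Y(z)|\,dz.$$

*Proof.* For (i), use (4.7) at $\min(z,z_1)$, the bound $|f_0|\le2d_{TV}$, and Theorem 4.1. For (ii), use Lemma 2.3 with $T=z_1$ (or $T\to\infty$), (4.7) and Theorem 4.1. When $z_1<\infty$, the last term in Lemma 2.3 is controlled by
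$$|\phi_Y(z_1)|\le Mz_1(1+z_1)^5|\phi_Y(z_1)|\le6M\int_0^{z_1}(1+z)^5|\phi_Y|\,dz.\qquad∎$$

We now return to the six-parameter family, with $\alpha_i\in[0,1)$ and no shift. Multiplying two such variables by the smallest of their four parameters $\lambda_i$ makes all four at least $1$. This changes neither $d_K$ nor $d_{TV}$.

**Theorem 4.6.** *Two laws in the six-parameter tempered stable family with the same first six cumulants coincide. This fails for the first five cumulants.*

*Moreover, let $X,Y$ have distinct laws in this family, with all four parameters $\lambda_i\ge1$. Put $M=\sum_{j=1}^6|\kappa_j(X)-\kappa_j(Y)|$. Then, with absolute constants,*
$$c\,e^{-\kappa_2(Y)}\min(1,M)\le d_K(X,Y)\le d_{TV}(X,Y)\le CM\int_0^\infty(1+z)^5|\phi_Y(z)|\,dz.$$
*The integral is finite exactly when the parameters of $Y$ satisfy $\alpha_1+\alpha_2>0$ or $m_1+m_2>6$.*

*Proof.* By scaling, assume that all $\lambda_i\ge1$. Let $A_i(s)=m_i(s-\lambda_i)^{\alpha_i}\mathbf 1_{s>\lambda_i}/\Gamma(1+\alpha_i)$. Its Laplace transform is $m_iu^{-1-\alpha_i}e^{-\lambda_iu}$. Put $a(t)=A_1(1/t)$ for $t>0$, and $a(t)=-A_2(1/|t|)$ for $t<0$. Then $a$ is integrable and supported in $[-1,1]$, and Fubini's theorem gives
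$$\psi(z)=-iz\int_{-1}^1\frac{a(t)}{1-izt}\,dt,\qquad\kappa_j=j!\int_{-1}^1t^{j-1}a(t)\,dt. \tag{4.8}$$

We claim that $\tau=a_X-a_Y$ changes sign at most five times. Consider two functions $A,\tilde A$ of the above form, with $\lambda\le\tilde\lambda$. For $s\le\tilde\lambda$ we have $A\ge\tilde A=0$. For $s>\tilde\lambda$,
$$\big(\log(A/\tilde A)\big)'=\frac\alpha{s-\lambda}-\frac{\tilde\alpha}{s-\tilde\lambda}$$
changes sign at most once. There are three cases.

- If $\lambda=\tilde\lambda$, the ratio is monotone, so $A-\tilde A$ changes sign at most once.
- If $\lambda<\tilde\lambda$ and $\tilde\alpha>0$, there is no sign change at $\tilde\lambda$, and there are at most two after it.
- If $\lambda<\tilde\lambda$ and $\tilde\alpha=0$, the ratio is monotone, so there is at most one sign change at $\tilde\lambda$ and at most one after it.

Thus $\tau$ has at most two sign changes on each half-line, and possibly one at $0$.

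Let $t_1,\dots,t_r\in[-1,1]$, with $r\le5$, be the points of sign change. Put $\omega_j(t)=\prod_{l\le j}(t-t_l)$. By (4.8), $|\int\omega_j\tau|\le CM$ for $0\le j\le r$. Since $\omega_r\tau$ has constant sign, also $\int|\omega_r\tau|\le CM$. Newton's interpolation formula reads
$$\frac1{1-izt}=\sum_{j<r}\frac{(iz)^j\omega_j(t)}{\prod_{l\le j+1}(1-izt_l)}+\frac{(iz)^r\omega_r(t)}{(1-izt)\prod_{l\le r}(1-izt_l)}.$$
Integrating it against $-iz\tau(t)$, we obtain
$$|D(z)|\le CMz(1+z)^5\quad(z>0),\qquad|D(z)|\le CM\quad(z\in\mathbb C,\ |z|\le\tfrac12).$$
So $M=0$ implies $D=0$. For $M>0$, the upper bound follows from Corollary 4.5(ii).

The functions $D/M$ are uniformly bounded on $|z|\le\frac12$ and satisfy $\sum_{j=1}^6|(D/M)^{(j)}(0)|=1$. By Montel's theorem and the identity theorem, $\sup_{[0,1/4]}|D|\ge cM$. The lower bound follows from Corollary 4.5(i) and $|\phi_Y(z)|\ge e^{-z^2\kappa_2(Y)/2}$.

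A continuous map from a non-empty open subset of $\mathbb R^6$ to $\mathbb R^5$ is not injective, by invariance of domain. Distinct parameters give distinct Lévy measures, so five cumulants do not suffice.

Finally, $|\phi_Y|$ decays faster than every power if $\alpha_1+\alpha_2>0$, and like $z^{-m_1-m_2}$ otherwise. ∎

**Remark 4.7.** Theorem 4.5 of [2] states a bound for a smooth Wasserstein distance between two TSD that vanishes when their first three cumulants agree. No such bound can hold. The laws $\mathrm{TSD}(m,0,\sqrt{2m},m,0,\sqrt{2m})$, $m>0$, are distinct, and all have $(\kappa_1,\kappa_2,\kappa_3)=(0,1,0)$.

We end with two limiting cases.

**Example 4.8 (Stable approximation).** Fix $m_1,m_2>0$ and $\alpha\in(0,1)$. Let $X\sim\mathrm{TSD}(m_1,\alpha,\lambda_1,m_2,\alpha,\lambda_2)$ with $\lambda_i\le1$. Let $Y$ have the stable law obtained by setting $\lambda_1=\lambda_2=0$. Then
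$$d_K(X,Y)\asymp d_{TV}(X,Y)\asymp\lambda_1^\alpha+\lambda_2^\alpha,$$
with constants depending on $m_1,m_2,\alpha$.

Indeed, $Y$ is distributed as $X$ plus an independent compound Poisson variable of intensity $\alpha^{-1}\Gamma(1-\alpha)\sum_im_i\lambda_i^\alpha$. This gives the upper bound. For the lower bound, restricting each integral to $u\ge1/\lambda_i$ gives
$$|\operatorname{Re}D(1)|=\sum_im_i\int_0^\infty(1-\cos u)(1-e^{-\lambda_iu})\frac{du}{u^{1+\alpha}}\ge c\sum_im_i\lambda_i^\alpha,$$
and Corollary 4.5(i) applies. In particular, the exponent $\alpha+\frac12$ in [2, Theorem 4.3] has to be replaced by $\alpha$.

**Example 4.9 (Normal approximation).** Let $X$ have a law in $\mathcal T_0$ with mean $0$ and variance $1$, and let $Y\sim\mathcal N(0,1)$. Let $V$ have the probability law $\sigma^2\delta_0+u^2\nu(du)$, where $\sigma^2$ and $\nu$ are the Gaussian variance and the Lévy measure of $X$. Put
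$$b_3=\mathbb E\frac V{1+V^2},\qquad b_4=\mathbb E\frac{V^2}{1+V^2}.$$
These are truncated versions of the third and fourth cumulants. With absolute constants,
$$d_K(X,Y)\asymp d_{TV}(X,Y)\asymp|b_3|+b_4.$$

To see this, write
$$D(z)=-\mathbb E\,\frac{e^{izV}-1-izV+z^2V^2/2}{V^2},$$
where the fraction is $0$ at $V=0$. Since $\cos x-1+x^2/2\asymp x^4/(1+x^2)$, we have $|\operatorname{Re}D(1)|\asymp b_4$ and $|\operatorname{Re}D(z)|\le C(z^2+z^4)b_4$. Taylor's formula on $\{|V|\le1\}$ and the trivial bound on $\{|V|>1\}$ give
$$|\operatorname{Im}D(z)-z^3b_3/6|\le C(z+z^4)b_4.$$
Hence $|D(1)|\ge c(|b_3|+b_4)$ and $|D(z)|\le C(|b_3|+b_4)z(1+z)^5$. As $|b_3|+b_4\le\frac32$, Corollary 4.5 gives both bounds.
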